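\documentclass{amsart}
\usepackage[english]{babel}
\usepackage{algorithm,algorithmic,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Am}{\mathbf{A}} \newcommand{\Bm}{\mathbf{B}}
\newcommand{\Gm}{\mathbf{G}} \newcommand{\Jm}{\mathbf{J}}
\newcommand{\Km}{\mathbf{K}} \newcommand{\Pm}{\mathbf{P}}
\newcommand{\Qm}{\mathbf{Q}} \newcommand{\Rm}{\mathbf{R}}
\newcommand{\Um}{\mathbf{U}} \newcommand{\Vm}{\mathbf{V}}
\newcommand{\Xm}{\mathbf{X}} \newcommand{\Ym}{\mathbf{Y}}
\newcommand{\Zm}{\mathbf{Z}} \newcommand{\Imat}{\mathbf{I}}
\newcommand{\Dm}{\boldsymbol{\Delta}} \newcommand{\Sigmam}{\boldsymbol{\Sigma}}
\newcommand{\pv}{\mathbf{p}} \newcommand{\qv}{\mathbf{q}}
\newcommand{\wv}{\mathbf{w}} \newcommand{\hv}{\mathbf{h}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\operatorname{Reg}} \newcommand{\clip}{\operatorname{clip}}

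\title[Online Matrix Completion in Any Order]{Online Matrix Completion in Any Order:\\ Regret Bounds for Nuclear Norm Regularisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A common way to complete a matrix whose entries arrive gradually is to refit nuclear norm regularised least squares and predict the next entry from the fit. We ask whether this rule learns when nothing is random. In our setting $T$ distinct entries of an $n\times n$ matrix, with values in $[-1,1]$, are revealed in an arbitrary order. Predictions are clipped to $[-1,1]$, their squared error is compared with that of the best matrix of constant rank with bounded entries, and the regularisation is fixed in advance, knowing $T$. We prove that the average regret of the exactly refitted estimator vanishes once $T\gg n^{9/5}(\log n)^{1/5}$, whichever minimisers are used. We also prove that no value of the regularisation parameter makes it vanish when $n\ll T\ll n^{5/3}$, although other forecasters succeed as soon as $T\gg n^{3/2}$. Finally, a vanishingly small Frobenius penalty, which adds one scalar division to the {\sc Soft Impute} iteration, lowers the threshold to the optimal $n^{3/2}$, with no logarithmic factor and with low-rank solutions throughout.
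\end{abstract}

\maketitle

\section{Introduction}

Nuclear norm regularisation is the standard convex approach to \emph{matrix completion} \cite{candes2009,mazumder2010}. In a recommender system the ratings arrive over time, and it is natural to keep the regularised solution up to date and use it to predict the next ones. Dhanjal, Gaudel and Cl\'emen\c{c}on \cite{dhanjal2014} made this practical for large datasets by combining {\sc Soft Impute} \cite{mazumder2010} with warm restarts and an updated randomised Singular Value Decomposition (SVD). Their analysis concerns the error of the approximate SVD. It leaves open a more basic question: does the solution being tracked predict well? Ratings taken in chronological order are not a random sample. Users join, items go out of fashion, and what is rated next depends on what was recommended.

Existing theory falls on either side of this question. The statistical guarantees for the nuclear norm estimator that we know of assume random sampling or structured data \cite{klopp2015,chen2020,shamir2011,wang2022}. Guarantees for arbitrary data in arbitrary order concern forecasters designed for the purpose, which use matrix exponentials, log-determinants or randomly simulated future data \cite{cesa2011,hazan2012,rakhlin2012,foster2018,moridomi2018}. The difficulty is that the nuclear norm is not strictly convex, so a single new entry can change a constant fraction of the completed matrix.

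Here we bound the regret of the refitted estimator itself. We assume that the entries are distinct and lie in $[-1,1]$, that the loss is the squared error of the clipped prediction, and that the parameters are fixed in advance, knowing the number $T$ of entries. Table~\ref{tab:summary} gives the outcome for $n\times n$ comparison matrices of constant rank with bounded entries. Exact refitting learns in any order from a vanishing fraction of the matrix, but it needs polynomially more entries than the best forecaster. A Frobenius penalty whose weight tends to zero removes this loss in the threshold. To our knowledge these are the first regret bounds, upper or lower, for either estimator on arbitrary streams. We do not determine the exact exponent for the plain estimator, which is left between $5/3$ and $9/5$.

\begin{table}[ht]
\begin{center}
\begin{tabular}{l | l l}
\hline
Penalty & Succeeds for & Fails for \\
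\hline
Nuclear & $T\gg n^{9/5}(\log n)^{1/5}$ & $n\ll T\ll n^{5/3}$ \\
Nuclear and small Frobenius & $T\gg n^{3/2}$ & $T\le n\lfloor\sqrt n\rfloor$ (as does any rule) \\
\hline
\end{tabular}
\end{center}
\caption{When the worst-case average regret vanishes, against matrices in $[-1,1]^{n\times n}$ of nuclear norm at most $\sqrt r\,n$, for fixed $r\ge1$. This class contains those of rank $r$. The failure in the first line occurs already against rank one.}\label{tab:summary}
\end{table}

Section~\ref{sec:completion} fixes the problem and reviews earlier work. Section~\ref{sec:online} gives the two upper bounds and Section~\ref{sec:streams} the lower bound. We conclude in Section~\ref{sec:conclusion}, and the proofs are in the appendices.

\section{Matrix Completion}\label{sec:completion}

Let $m\le n$ and $T\ge2$. A \emph{stream} is a sequence of distinct positions $e_t=(i_t,j_t)$ in an $m\times n$ matrix $\Xm$, with values $y_t=\Xm(e_t)\in[-1,1]$, for $t=1,\ldots,T$. Write $\omega_t=\{e_1,\ldots,e_t\}$, and let $P_\omega$ set to zero the entries outside $\omega$. For $\lambda>0$ and $\mu\ge0$ define
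\begin{equation}\label{eqn:objective}
f_t(\Zm)=\frac12\|P_{\omega_t}(\Xm-\Zm)\|_F^2+\lambda\|\Zm\|_*+\frac\mu2\|\Zm\|_F^2,
\qquad F_t=\min_{\Zm} f_t(\Zm).
\end{equation}
Let $\Zm_t$ be any minimiser, and let $\Rm_t=P_{\omega_t}(\Xm-\Zm_t)$ be its residual. The case $\mu=0$ is the problem solved in \cite{mazumder2010,dhanjal2014}. The case $\mu>0$ is the spectral form of the elastic net \cite{zou2005}, which has been used for computation in \cite{cai2010} and analysed under random sampling in \cite{sun2012}.

In round $t$ we predict $\hat y_t=\clip(\Zm_{t-1}(e_t))$, where $\clip$ is the projection onto $[-1,1]$. The loss of this rule, the loss of a fixed matrix and the \emph{regret} are
\[
\hat L=\frac12\sum_{t=1}^T(y_t-\hat y_t)^2,\qquad
L(\Zm)=\frac12\|P_{\omega_T}(\Xm-\Zm)\|_F^2,\qquad
\Reg_\tau=\hat L-\min_{\Zm\in\mathcal W_\tau}L(\Zm),
\]
where $\mathcal W_\tau=\{\Zm\in[-1,1]^{m\times n}:\|\Zm\|_*\le\tau\}$. A rank-$r$ matrix with entries in $[-1,1]$ lies in $\mathcal W_\tau$ for $\tau=\sqrt r\,n$. Our upper bounds hold stream by stream, so the stream may react to past predictions. Throughout, $d\le n$ is the largest number of entries of $\omega_T$ in one row or column, and $\ell=\log_2(2T)$.

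The benchmark is $T\asymp\tau\sqrt n$. If $T\le n\min\{m,\lfloor\tau/\sqrt n\rfloor\}$, one can fill successive rows with random signs. The resulting matrix is in $\mathcal W_\tau$, and every forecaster has expected loss at least $T/2$. This argument is due to Hazan, Kale and Shalev-Shwartz \cite{hazan2012}, who also obtain regret $\mathcal O((\tau\sqrt n\,T\log n)^{1/2})$ by matrix multiplicative weights. Related algorithms are given in \cite{foster2018,herbster2020,moridomi2018}. For distinct entries, Cesa-Bianchi and Shamir \cite{cesa2011} obtain regret $\mathcal O(\tau\sqrt n)$. Their forecaster, like that of \cite{rakhlin2012}, solves trace norm problems on data extended by random labels, and these are the closest adversarial results to ours. For randomly drawn entries, Shamir and Shalev-Shwartz \cite{shamir2011} show that fitting within the trace norm ball needs order $\tau\sqrt n$ samples under any distribution. Stochastic gradient descent on low-rank factors has been analysed for uniformly random entries in \cite{jin2016}.

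\subsection{Soft Impute}

Let $S_\lambda$ replace each singular value $\sigma$ of a matrix by $\max(\sigma-\lambda,0)$. The proximal gradient map of \eqref{eqn:objective} with unit step is
\begin{equation}\label{eqn:map}
\Phi_t(\Zm)=\frac1{1+\mu}\,S_\lambda\big(\Zm+P_{\omega_t}(\Xm-\Zm)\big),
\end{equation}
and its fixed points are the minimisers. For $\mu=0$ this is {\sc Soft Impute}. The division by $1+\mu$ does not affect the sparse plus low-rank form on which fast implementations rely. Since $S_\lambda$ is nonexpansive in the Frobenius norm \cite{mazumder2010}, $\Phi_t$ is Lipschitz with constant $1/(1+\mu)$.

\section{Online Matrix Completion}\label{sec:online}

The usual analysis of refitting rests on strong convexity of the penalty. For $\mu=0$ there is none. For $\mu>0$ it gives regret of order $\lambda\tau+\mu n^2+T/\mu\ge n\sqrt T$ for square matrices, which is vacuous because $T\le n^2$. We use instead the fact that the residual is sparse and bounded on average, which restricts the directions in which the nuclear norm is flat.

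\subsection{Singular Subspaces of a Perturbed Solution}

If $\Zm=\Am\Sigmam\Bm^\top$ is a thin SVD with $\Sigmam\succ0$, we call $\Um=\Am\Sigmam^{1/2}$ and $\Vm=\Bm\Sigmam^{1/2}$ the \emph{balanced factors} of $\Zm$. For an orthogonal projector we write $\Pm^\perp=\Imat-\Pm$.

\begin{lemma}\label{lem:structure}
Let $\Zm$ minimise $f_t$, with residual $\Rm$, and put $\Gm=(\Rm-\mu\Zm)/\lambda$. Let $\Pm$ and $\Qm$ project onto the left and right singular vectors of $\Gm$ whose singular values exceed $1/2$.
\begin{enumerate}
\item[(a)] Every row of the balanced factors of $\Zm$ has squared norm at most $d/(4\lambda)$. The squared norm of a row or column of $\Rm$ is at most the number of entries of $\omega_t$ in it.
\item[(b)] We have $\Zm=\Pm\Zm\Qm$, $\Pm\preceq4\Rm\Rm^\top/\lambda^2$ and $\Qm\preceq4\Rm^\top\Rm/\lambda^2$. In particular $\Zm$, $\Pm$ and $\Qm$ have rank at most $4T/\lambda^2$.
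\item[(c)] For any $\Zm'=\Zm+\Dm$, with balanced factors $\Um'$ and $\Vm'$,
\begin{gather*}
f_t(\Zm')-F_t=\frac12\|P_{\omega_t}(\Dm)\|_F^2+\frac\mu2\|\Dm\|_F^2+\lambda\big(\|\Zm'\|_*-\langle\Gm,\Zm'\rangle\big),\\
\|\Zm'\|_*-\langle\Gm,\Zm'\rangle\ge\frac14\big(\|\Pm^\perp\Um'\|_F^2+\|\Qm^\perp\Vm'\|_F^2\big).
\end{gather*}
\end{enumerate}
\end{lemma}

Growth estimates of the type (c) are familiar from error bounds for the nuclear norm \cite{zhou2017}. The useful point here is their combination with (a) and (b). A perturbed solution can move cheaply only within the ranges of $\Pm$ and $\Qm$, and the diagonal entries of these projectors are at most $4d/\lambda^2$. Thus for $\lambda\gg\sqrt d$ the estimator is incoherent, whatever the data.

\subsection{Analysis}

We begin with a positive Frobenius penalty. The theorem compares the error on entries not yet seen with the optimal value of the offline problem.

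\begin{theorem}\label{thm:ridge}
Let $\mu>0$ and $\lambda\ge8$. For every stream,
\[
\hat L\le F_T+\frac{4d}{\lambda^2}\,\hat L+\frac{128B^2}{\mu\lambda^4},
\qquad B=\min\{T,\;2\ell^2F_T\}.
\]
\end{theorem}

\begin{corollary}\label{cor:ridge}
Let $n\ge4$ and $\tau>0$.
\begin{enumerate}
\item[(a)] With $\lambda=4(nT/\tau)^{1/3}$ and $\mu=(\tau^2T/n^5)^{1/3}$, every stream satisfies
\[
\frac{\Reg_\tau}{T}\le6\Big(\frac{\tau\sqrt n}{T}\Big)^{2/3}.
\]
\item[(b)] With $\lambda=8\ell\sqrt n$ and $\mu=2\lambda\tau/n^2$, every stream whose values are those of a matrix in $\mathcal W_\tau$ satisfies $\hat L\le20\,\ell\,\tau\sqrt n$.
\end{enumerate}
\end{corollary}

By (a), the average regret vanishes as soon as $T\gg\tau\sqrt n$, which matches the benchmark of Section~\ref{sec:completion}. For $\tau=n$ the weight $\mu$ is at most $n^{-1/3}$, and at $T\asymp n^{3/2}$ all solutions have rank $\mathcal O(\sqrt n)$. Part (b) is within a logarithm of the same benchmark, however long the stream. For noisy data well beyond the threshold, the rate in (a) is slower than that of the randomised forecaster of \cite{cesa2011}.

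Exact minimisation is not needed when $\mu>0$. Algorithm~\ref{alg:online} uses warm restarts as in \cite{dhanjal2014}, and any sufficiently accurate SVD routine.

\begin{algorithm}
\caption{Online Soft Impute with a Frobenius penalty}\label{alg:online}
\begin{algorithmic}[1]
\REQUIRE Horizon $T$, parameters $\lambda\ge8$ and $\mu>0$
\STATE $\Zm\leftarrow\mathbf 0$, \quad $J\leftarrow\lceil(1+1/\mu)\ln(2T^2)\rceil$
\FOR{$t=1\to T$}
\STATE Receive $e_t$, predict $\clip(\Zm(e_t))$, receive $y_t$
\STATE Repeat $J$ times: $\Zm\leftarrow\Phi_t(\Zm)$, up to Frobenius error $\mu/(2T(1+\mu))$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:algorithm}
On every stream the loss of Algorithm~\ref{alg:online} is at most $\hat L+2$.
\end{corollary}

We now turn to the plain nuclear norm. Individual predictions are then unstable, as one expects of a penalty that promotes sparsity \cite{xu2012}. Nevertheless the total effect of the instability can be bounded.

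\begin{theorem}\label{thm:plain}
Let $\mu=0$ and $\lambda>0$. For every stream and every choice of exact minimisers,
\[
\hat L\le F_T+750\,\frac{T^2(d\ell)^{1/3}}{\lambda^{8/3}}.
\]
In particular, $\lambda=(T^6n\ell/\tau^3)^{1/11}$ gives
\[
\frac{\Reg_\tau}{T}\le751\Big(\frac{\tau^8n\ell}{T^5}\Big)^{1/11}.
\]
\end{theorem}

For rank $r$ the right side vanishes when $T\gg r^{4/5}n^{9/5}\ell^{1/5}$. The idea is that, over a window of rounds, all solutions stay close to one linear space of dimension $\mathcal O(T^2/\lambda^4)$. An entry at which the solution jumps constrains a new direction of that space, so such entries are rare in a long window. Deviations from the space are absorbed by giving each row and column a few additional coordinates.

\section{Unfavourable Streams}\label{sec:streams}

The gap between Corollary~\ref{cor:ridge} and Theorem~\ref{thm:plain} cannot be closed by a better analysis. Let $\Jm$ denote a matrix of ones.

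\begin{theorem}\label{thm:lower}
There are absolute constants $c,c',C>0$ such that the following holds when $m=n$, $\mu=0$ and $Cn\le T\le cn^2$.
\begin{enumerate}
\item[(a)] If $0<\lambda\le c(nT)^{1/4}$, there is a stream on which every choice of exact minimisers gives $\hat L\ge L(\mathbf 0)+T/3000$.
\item[(b)] If $\lambda\ge\lceil T/n\rceil$, there is a stream on which every choice of exact minimisers gives $\hat L=L(\Jm)+T/2$.
\end{enumerate}
Consequently, if also $T\le c'n^{5/3}$, then for every $\lambda>0$ some stream has $\Reg_n\ge T/3000$.
\end{theorem}

Notice that (a) covers values of $\lambda$ of order $\sqrt n$ or less, which are those suggested by random sampling, even when a constant fraction of the matrix is revealed.

The stream in (a) first builds two unrelated communities of users and items. The nuclear norm does not depend on the relative position of their latent factors, so ratings across the communities are undetermined, and a very small rating can steer the prediction of a large one. Each cross rating removes one such freedom. However, a user's link to a community can be cancelled by a few contrary ratings, which restores many freedoms at once. The process can be repeated for the whole length of the stream.

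\section{Conclusions}\label{sec:conclusion}

For distinct bounded entries and squared loss, refitting the nuclear norm estimator is a valid sequential prediction rule with no sampling assumption, but it needs polynomially more data than necessary. Dividing each {\sc Soft Impute} iterate by a number slightly larger than one gives the optimal threshold. It also gives a guarantee that survives warm restarts and sufficiently accurate inexact SVDs.

The exact exponent for $\mu=0$ remains open. Our results for that case concern exact minimisers and a fixed $\lambda$. They do not cover early stopping, a cap on the rank, or the data-dependent scaling of $\lambda$ used in the experiments of \cite{dhanjal2014}.

\appendix

\section{Proof of Theorem \ref{thm:ridge} and its Corollaries}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
Optimality says that $\Gm$ is a subgradient of the nuclear norm at $\Zm=\Am\Sigmam\Bm^\top$. Hence $\Gm=\Am\Bm^\top+\Gm'$ with $\Am^\top\Gm'=0$, $\Gm'\Bm=0$ and $\|\Gm'\|_2\le1$, and
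\[
\Rm=\Am(\lambda\Imat+\mu\Sigmam)\Bm^\top+\lambda\Gm'.
\]

(a) It follows that $\Rm\Zm^\top\succeq\lambda\Um\Um^\top$. If row $i$ has $d_i$ observed entries, the $i$th diagonal entry gives
\[
0\le\lambda\|\Um(i,\cdot)\|^2\le\sum_{j:(i,j)\in\omega_t}\Rm_{ij}(\Xm_{ij}-\Rm_{ij})\le d_i/4 .
\]
Since the sum is nonnegative, $\|\Rm(i,\cdot)\|^2\le\sqrt{d_i}\,\|\Rm(i,\cdot)\|$. Columns are treated in the same way.

(b) The singular vectors of $\Zm$ are singular vectors of $\Gm$ with value $1$, so $\Zm=\Pm\Zm\Qm$. Also $\Pm\preceq4\Gm\Gm^\top\preceq4\Rm\Rm^\top/\lambda^2$, and likewise for $\Qm$. The rank bound follows by taking traces, since $\|\Rm\|_F^2\le T$ by (a).

(c) For the identity, expand the quadratic terms and use $\langle\Gm,\Zm\rangle=\|\Zm\|_*$. For the inequality, write $\Gm=\Pm\Gm\Qm+\Pm^\perp\Gm\Qm^\perp$. The two terms have spectral norms at most $1$ and $1/2$, so
\[
\langle\Gm,\Zm'\rangle\le\tfrac12\big(\|\Pm\Um'\|_F^2+\|\Qm\Vm'\|_F^2\big)+\tfrac14\big(\|\Pm^\perp\Um'\|_F^2+\|\Qm^\perp\Vm'\|_F^2\big).
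\]
Subtract this from $\|\Zm'\|_*=\frac12(\|\Um'\|_F^2+\|\Vm'\|_F^2)$.
\end{proof}

Both upper bounds start from the same decomposition. Put
\[
\xi_t=y_t-\hat y_t,\qquad \Dm_t=\Zm_t-\Zm_{t-1},\qquad g_t=f_{t-1}(\Zm_t)-F_{t-1}\ge0,
\]
and $\delta_t=\frac12\xi_t^2-(F_t-F_{t-1})$. Since $F_0=0$, we have $\hat L-F_T=\sum_t\delta_t$. Note that $|\xi_t|\le2$, that $F_t$ is nondecreasing, and that $F_T\le f_T(\mathbf 0)\le T/2$.

\begin{lemma}\label{lem:step}
For every $t$, $\delta_t\le\min\{2,\;|\xi_t||\Dm_t(e_t)|-g_t\}$.
\end{lemma}

\begin{proof}
Let $\xi'=y_t-\clip(\Zm_t(e_t))$. Then
\[
F_t-F_{t-1}=g_t+\tfrac12(y_t-\Zm_t(e_t))^2\ge g_t+\tfrac12\xi'^2 .
\]
Moreover $\frac12\xi_t^2-\frac12\xi'^2\le\xi_t(\xi_t-\xi')\le|\xi_t||\Dm_t(e_t)|$, and $\frac12\xi_t^2\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ridge}]
Fix $t$ and write $e_t=(i,j)$. Apply Lemma~\ref{lem:structure} at time $t-1$ with $\Zm'=\Zm_t$. With $a=\|\Pm^\perp\Um'\|_F$ and $b=\|\Qm^\perp\Vm'\|_F$, part (c) gives $a^2+b^2\le4g_t/\lambda$ and $\|\Dm_t\|_F^2\le2g_t/\mu$. Since $\Zm_{t-1}=\Pm\Zm_{t-1}\Qm$,
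\[
\Dm_t=\Pm\Dm_t\Qm+\Pm^\perp\Zm_t+\Zm_t\Qm^\perp-\Pm^\perp\Zm_t\Qm^\perp .
\]
Using part (a) at time $t$ for the rows of $\Um'$ and $\Vm'$, we obtain
\begin{align*}
|\Dm_t(e_t)|&\le\sqrt{\Pm_{ii}\Qm_{jj}}\,\|\Dm_t\|_F+a\|\Vm'(j,\cdot)\|+b\|\Um'(i,\cdot)\|+ab\\
&\le(\alpha_t+\beta)\sqrt{g_t}+2g_t/\lambda,
\end{align*}
where, by part (b), we may take
\[
\alpha_t^2=\frac{32}{\mu\lambda^4}\|\Rm_{t-1}(i,\cdot)\|^2\,\|\Rm_{t-1}(\cdot,j)\|^2,
\qquad\beta^2=\frac{2d}{\lambda^2}.
\]
As $|\xi_t|\le2$ and $\lambda\ge8$, Lemma~\ref{lem:step} yields
\[
\delta_t\le|\xi_t|(\alpha_t+\beta)\sqrt{g_t}-\tfrac12g_t\le\tfrac12\xi_t^2(\alpha_t+\beta)^2\le4\alpha_t^2+\beta^2\xi_t^2 .
\]
The last terms sum to $4d\hat L/\lambda^2$. Because the positions are distinct,
\[
\sum_t4\alpha_t^2\le\frac{128}{\mu\lambda^4}\Big(\sum_i\max_t\|\Rm_t(i,\cdot)\|^2\Big)\Big(\sum_j\max_t\|\Rm_t(\cdot,j)\|^2\Big).
\]
It remains to bound each bracket by $B$. The bound $T$ follows from Lemma~\ref{lem:structure}(a).

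For the other bound we use the Rademacher--Menshov argument. For $s<t$, Lemma~\ref{lem:structure}(c) gives
\begin{align*}
\|\Rm_t-\Rm_s\|_F^2&=\|P_{\omega_s}(\Zm_t-\Zm_s)\|_F^2+\|P_{\omega_t\setminus\omega_s}(\Xm-\Zm_t)\|_F^2\\
&\le2(f_s(\Zm_t)-F_s)+2(F_t-f_s(\Zm_t))=2(F_t-F_s).
\end{align*}
Each interval $(0,t]$ is a disjoint union of at most $\ell$ dyadic intervals, and $\Rm_0=\mathbf 0$. Hence
\[
\max_t\|\Rm_t(i,\cdot)\|^2\le\ell\sum_{(s,s']}\|(\Rm_{s'}-\Rm_s)(i,\cdot)\|^2,
\]
where the sum is over the dyadic intervals in $(0,T]$. After summing over $i$, each of the at most $\ell$ interval lengths contributes at most $2\ell F_T$. The same holds for columns.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ridge}]
For $\Zm\in\mathcal W_\tau$ we have $F_T\le L(\Zm)+\lambda\tau+\mu n^2/2$.

(a) Since $\hat L\le2T$, we may assume $T\ge\tau\sqrt n$, and then $\lambda\ge8$. The chosen $\mu$ equals $16T/(n\lambda^2)$. Theorem~\ref{thm:ridge} with $B\le T$ gives
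\[
\Reg_\tau\le\lambda\tau+24nT/\lambda^2=5.5\,(\tau^2nT)^{1/3}.
\]

(b) Here $F_T\le2\lambda\tau$ and $B\le4\ell^2\lambda\tau$. Theorem~\ref{thm:ridge} gives $\hat L\le2\lambda\tau+\hat L/16+\lambda\tau/4$, so $\hat L\le2.4\lambda\tau$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:algorithm}]
We show by induction that $\|\Zm-\Zm_t\|_F\le1/T$ after round $t$. Every minimiser has nuclear norm at most $T/(2\lambda)$, so the inner loop starts at distance at most $1/T+T/\lambda\le T$ from $\Zm_t$. By the contraction property of \eqref{eqn:map}, it ends at distance at most
\[
(1+\mu)^{-J}\,T+\frac{1+\mu}{\mu}\cdot\frac{\mu}{2T(1+\mu)}\le\frac1T .
\]
Each prediction therefore changes by at most $1/T$, and each loss by at most $2/T$.
\end{proof}

\section{Proof of Theorem \ref{thm:plain}}

We use two classical facts. By John's theorem \cite{john1948}, every $k$-dimensional subspace of $\mathbb R^n$ has a Euclidean norm $|\cdot|$ with $|x|\le\|x\|_\infty\le\sqrt k\,|x|$. By Fischer's inequality \cite{horn2013}, the determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks. The last step below is the determinant argument from online linear regression \cite{azoury2001}, used as in \cite{russo2013}.

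\subsection*{Reductions}
Suppose that $\|P_{\omega_t}(\Xm)\|_2\le\lambda$. Then $\mathbf 0$ minimises $f_t$. By Lemma~\ref{lem:structure}(c) any other minimiser agrees with it on $\omega_t$, so has the same nuclear norm and is also $\mathbf 0$. If $\lambda\ge\min\{d,\sqrt T\}$ this applies to every $t$, and $\hat L=F_T$. We may therefore assume that $\lambda<d$ and that $K=T/\lambda^2>1$. Put
\[
\epsilon=K(d\ell/\lambda^2)^{1/3},\qquad W=K^2\ell/\epsilon .
\]
We must show that $\sum_t\delta_t\le750\epsilon T$, and we may assume $\epsilon\le1$. Then $K^3d\ell\le\lambda^2<d^2$, so $\lambda\ge1$, $\ell\le d$ and
\[
W^3=K^3\lambda^2\ell^2/d\le\lambda^4\ell/d^2\le d^3 .
\]
Thus $1\le W\le d\le T$. Also $\epsilon\ge T^{-1/3}$.

\subsection*{Windows}
Partition $\{0,\ldots,T\}$ according to the value of $\lfloor(t+F_t)/W\rfloor$. This gives at most $3T/W$ intervals. Each interval $\{a,\ldots,b\}$ has $b-a\le W$ and $F_b-F_a\le W$. Fix one, and let $\Pm$ and $\Qm$ be the projectors of Lemma~\ref{lem:structure} at time $a$. Their common rank is $k\le4K$.

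Let $\Zm=\Zm_t$ with $a\le t\le b$, and let $\Um$ and $\Vm$ be its balanced factors. Since $f_a(\Zm)\le F_t\le F_a+W$, Lemma~\ref{lem:structure}(c) gives
\[
\|\Pm^\perp\Um\|_F^2+\|\Qm^\perp\Vm\|_F^2\le4W/\lambda .
\]
By part (a) and $W\le d$, the rows of $\Pm\Um=\Um-\Pm^\perp\Um$ and of $\Qm\Vm$ have norm at most $\frac52\sqrt{d/\lambda}$. Split $\Zm$ into
\[
\Zm^0=\Pm\Zm\Qm,\quad\Zm^1=\Pm^\perp\Zm\Qm,\quad\Zm^2=\Pm\Zm\Qm^\perp,\quad\Zm^3=\Pm^\perp\Zm\Qm^\perp .
\]
Then $\|\Zm^0\|_F\le\|\Zm\|_*\le T/2$ and $\|\Zm^3\|_F\le2W/\lambda$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eqn:deviation}
\sum_i\|\Zm^1(i,\cdot)\|_\infty^2+\sum_j\|\Zm^2(\cdot,j)\|_\infty^2+\|\Zm^3\|_F^2\le\frac{29Wd}{\lambda^2}=\frac{29\epsilon^2}{K}.
\end{equation}

\subsection*{A linear model for the window}
The rows of $\Zm^1$ lie in the range of $\Qm$, and the columns of $\Zm^2$ lie in the range of $\Pm$. Give these two ranges their John norms. Measure $\Zm^1$ by the root sum of squares of the John norms of its rows, $\Zm^2$ in the same way by columns, and $\Zm^0$ and $\Zm^3$ in Frobenius norm. Then
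\[
\theta(\Zm)=\Big(T^{-2}\Zm^0,\;\sqrt{K/\epsilon}\,\big(\Zm^1,\Zm^2,\Zm^3\big)\Big)
\]
defines a linear map into a Euclidean space $\mathcal H_0\oplus\mathcal H_1$ with $\dim\mathcal H_0=k^2$.

Evaluation at a coordinate has norm at most $\sqrt k$ with respect to a John norm. Hence for each position $e$ there is a vector $\phi_e=(\phi^0_e,\phi^1_e)$ such that, for all $\Zm$,
\[
\Zm(e)=\langle\theta(\Zm),\phi_e\rangle,\qquad\|\phi_e^0\|\le T^2,\qquad\|\phi_e^1\|^2\le(2k+1)\epsilon/K\le9\epsilon .
\]
By \eqref{eqn:deviation}, $\|\theta(\Zm_t)\|^2\le1/(4T^2)+29\epsilon$ throughout the window. Therefore $\|\theta(\Dm_t)\|^2\le117\epsilon$ for $a<t\le b$.

\subsection*{Counting the jumps}
Let $\mathbf M_t=\Imat+\sum_{a<s\le t}\phi_{e_s}\phi_{e_s}^\top$ and $h_t=\phi_{e_t}^\top\mathbf M_{t-1}^{-1}\phi_{e_t}$. Lemma~\ref{lem:structure}(c) at time $t-1$ gives $\sum_{s<t}\Dm_t(e_s)^2\le2g_t$. Thus for $a<t\le b$,
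\[
\Dm_t(e_t)^2\le h_t\;\theta(\Dm_t)^\top\mathbf M_{t-1}\theta(\Dm_t)\le h_t(117\epsilon+2g_t).
\]
Lemma~\ref{lem:step} and the inequality $2\sqrt{hx}\le2h+x/2$ now give
\[
\delta_t\le2\min\{1,h_t\}+59\epsilon\le2\log_2(1+h_t)+59\epsilon .
\]
The product of the numbers $1+h_t$ is $\det\mathbf M_b$. Apply Fischer's inequality, bounding the $\mathcal H_0$ block through its dimension and the $\mathcal H_1$ block through $\ln\det(\Imat+\Am)\le\operatorname{tr}\Am$:
\[
\log_2\det\mathbf M_b\le k^2\log_2(1+T^5)+\frac{9\epsilon W}{\ln2}\le80K^2\ell+13\epsilon W=93\epsilon W .
\]
The round $t=a$ contributes at most $2\le\epsilon W$. The whole window therefore contributes at most $246\epsilon W$, and all windows together at most $738\epsilon T$. This proves the first statement.

The second follows from $d\le n$ and from $F_T\le L(\Zm)+\lambda\tau$ for $\Zm\in\mathcal W_\tau$. \qed

\section{Proof of Theorem \ref{thm:lower}}

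For (b), reveal $T$ ones along $\lceil T/n\rceil$ cyclic diagonals. The spectral norm of the data never exceeds $\lambda$. As in the previous appendix, every minimiser is $\mathbf 0$, so $\hat L=T/2$ while $L(\Jm)=0$. The last claim of the theorem follows from (a) and (b), since $2T/n\le c(nT)^{1/4}$ when $T\le c'n^{5/3}$.

It remains to prove (a). For $\mu=0$, a matrix $\Zm$ with residual $\Rm$ is a minimiser exactly when
\begin{equation}\label{eqn:certificate}
\|\Rm\|_2\le\lambda\quad\text{and}\quad\langle\Rm,\Zm\rangle=\lambda\|\Zm\|_* .
\end{equation}
Call $\hat L-L(\mathbf 0)$ the \emph{excess}. We first show that one bad choice of minimisers is enough.

\begin{lemma}\label{lem:ties}
Suppose that some choice of minimisers has excess greater than $\rho$ on a given stream. Then there is a stream four times as long, on a matrix with twice as many rows and columns, on which every choice of minimisers has excess greater than $\rho$.
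\end{lemma}

\begin{proof}
Let $z_t=\Zm_{t-1}(e_t)$ for the given minimisers. For small $\varphi>0$ put
\[
\wv=(\cos\varphi,\sin\varphi)^\top,\qquad\wv_\perp=(-\sin\varphi,\cos\varphi)^\top,\qquad\kappa_t=(z_t-y_t)\tan^2\varphi .
\]
We may assume that $\sum_t\kappa_t^2<\min\{1,\lambda^2\}$. Replace entry $e_t$ by the $2\times2$ block $y_t\wv\wv^\top+\kappa_t\wv_\perp\wv_\perp^\top$. Its entries lie in $[-1,1]$, and its $(2,2)$ entry is $z_t\sin^2\varphi$. Reveal that entry first, then the $(1,1)$ entry, and then the other two.

Consider the moment after the first of these. The matrix $\Zm_{t-1}\otimes\wv\wv^\top$ fits the newest entry exactly, and its residual is
\[
\tilde\Rm=\Rm_{t-1}\otimes\wv\wv^\top+\Km\otimes\wv_\perp\wv_\perp^\top,
\]
where $\Km$ has the entry $\kappa_s$ at $e_s$ for $s<t$ and zeros elsewhere. Since $\|\Km\|_2<\lambda$, condition \eqref{eqn:certificate} holds and this matrix is a minimiser.

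By Lemma~\ref{lem:structure}(c), any minimiser $\Zm'$ has the same observed entries and satisfies $\langle\tilde\Rm,\Zm'\rangle=\lambda\|\Zm'\|_*$. The singular vectors of $\Zm'$ are therefore singular vectors of $\tilde\Rm$ with value $\lambda$, and these all have the form $\mathbf x\otimes\wv$. So $\Zm'=\Zm''\otimes\wv\wv^\top$, and the newest entry forces $\Zm''(e_t)=z_t$. The prediction for the $(1,1)$ entry is thus $\clip(z_t\cos^2\varphi)$, for every choice of minimiser.

As $\varphi\to0$, the loss on the $(1,1)$ entries alone tends to the original $\hat L$, and $L(\mathbf 0)$ tends to its original value.
\end{proof}

Appending zeros at unused positions cannot lower the excess. So it suffices to find a stream of length at most $T/4$, with at most $n/2$ rows and columns, and one choice of minimisers with excess greater than $T/3000$.

The bad minimisers come from the following observation. Suppose that an SVD of $\Ym$ contains two singular pairs $(\pv_1,\qv_1)$ and $(\pv_2,\qv_2)$ with values at least $\lambda+\gamma$, where $\gamma>0$. Then
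\begin{equation}\label{eqn:flat}
\Zm=S_\lambda(\Ym)+\gamma(\pv_1\qv_2^\top+\pv_2\qv_1^\top),\qquad\Rm=\Ym-S_\lambda(\Ym)
\end{equation}
satisfy \eqref{eqn:certificate}. Indeed, in the singular bases of $\Ym$, the modified $2\times2$ block remains positive semidefinite and keeps its trace.

\subsection*{Case 1: $\lambda^2<200T/n$}
Let $M$ be the least power of two with $M\ge\max\{1,4\lambda^2\}$, so that $M\le1600T/n$. Since $T\le cn^2$ with $c$ small, there is a multiple $q$ of $M$ with $1000M\le\sqrt T/8\le q\le\sqrt T/4$. Let $\Ym$ be $2q\times2q$ and block diagonal, with $M\times M$ Hadamard blocks. Reveal these blocks. Then reveal a zero at each position $(i,j)$ with $i\le q<j$.

All singular values of $\Ym$ equal $\sqrt M\ge\lambda+1/2$. Just before the zero at $(i,j)$, apply \eqref{eqn:flat} with $\pv_1$ the $i$th coordinate vector, $\qv_2$ the $j$th coordinate vector and $\gamma=1/4$. The added term is supported on $(i,j)$ and on the lower left quarter, neither of which has been observed. So $\Rm$ is the residual of $\Zm$, and $\Zm$ is a minimiser that predicts $1/4$. The excess is at least
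\[
q^2/32-qM\ge q^2/40>T/3000 .
\]
The length is at most $2q^2\le T/4$, and the size is $2q\le n/2$.

\subsection*{Case 2: $200T/n\le\lambda^2\le c^2\sqrt{nT}$}
Set
\[
k=\lfloor\sqrt{T/(2n)}\rfloor,\qquad s=\lfloor k/1000\rfloor,\qquad N=\lfloor\min\{n/8,\lambda^2/400\}\rfloor,
\]
and let $M$ be the power of two in $(N/2000,N/1000]$. For $C$ large and $c$ small, $k$ is large, $T/(3n)\le k^2\le N$, $k\le M$, and
\[
Ms\ge\frac{k\min\{n/8,\lambda^2/400\}}{8\cdot10^6}\ge4\lambda^2 .
\]

\emph{A sequence with repetitions.} For the moment we allow a position to be observed twice. Let $\hv_1,\ldots,\hv_k\in\{\pm1\}^M$ be orthogonal. Take two sets $I$ and $I'$ of $M$ rows each, and $N$ further \emph{test rows}. Take disjoint sets $A_1,\ldots,A_k,B_1,\ldots,B_k$ of $s$ columns each, and $k^2$ further \emph{test columns} $j_{ab}$, $1\le a,b\le k$.

First write $\hv_a$ on the rows $I$ of every column of $A_a$, and $\hv_b$ on the rows $I'$ of every column of $B_b$, for all $a$ and $b$. Then, for $a=1,\ldots,k$, do the following.
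\begin{enumerate}
\item[(i)] For each $b$, write $\hv_b$ on the rows $I'$ of column $j_{ab}$.
\item[(ii)] For each test row $i$ in turn: write $+1$ on $\{i\}\times A_a$; write $0$ at $(i,j_{ab})$ for $b=1,\ldots,k$; then observe $\{i\}\times A_a$ again with value $-1$.
\item[(iii)] Observe the positions of (i) again with the opposite values.
\end{enumerate}
Call the $Nk^2$ zeros \emph{tests}. The number of other observations is
\[
2Mks+2Mk^2+2Nks\le Nk^2/200,
\]
and there are at most $2N$ rows and $2N$ columns.

Just before the test at $(i,j_{ab})$, let $\Ym$ hold at each position the sum of the values observed there. Positions observed twice contribute zero, so $\Ym$ is a sum of $2k$ rank-one matrices. Their right vectors are the indicators of the sets $A_{a'}$ and $B_{b'}\cup\{j_{ab'}\}$, which are disjoint. Their left vectors are the $\hv_{a'}$ on $I$ and the $\hv_{b'}$ on $I'$, except that $\hv_a$ on $I$ is extended by a $1$ in row $i$. These vectors are orthogonal, so after normalisation this is an SVD, with singular values at least $\sqrt{Ms}\ge2\lambda$. In particular $S_\lambda(\Ym)$ is obtained by multiplying each column of $\Ym$ by a number in $[0,1]$.

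Apply \eqref{eqn:flat} to the pairs belonging to $A_a$ and $B_b$, with
\[
\gamma=\tfrac14\sqrt{(M+1)(s+1)}\le\sqrt{Ms}-\lambda .
\]
The added term is supported on $(I\cup\{i\})\times(B_b\cup\{j_{ab}\})$ and on $I'\times A_a$, where nothing has been observed. It equals $1/4$ at $(i,j_{ab})$.

Let $r_1(e)$ and $r_2(e)$ be the residuals of this $\Zm$ for the first and second observations at $e$, taken to be zero if the observation has not occurred. Then $r_1+r_2$ is the matrix $\Rm$ of \eqref{eqn:flat}, and $|r_1|,|r_2|\le1$.

\emph{Removing the repetitions.} We use a random $2$-lift, in the sense of \cite{bilu2006}. Double every row and column, and draw an independent uniform sign $\varsigma_e$ for each original position. If $\varsigma_e=1$, write the first value observed at $e$ on the two diagonal entries of its $2\times2$ block, and the second value on the two other entries. If $\varsigma_e=-1$, exchange these roles. The result is a stream of distinct positions.

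Let $\wv_\pm=(1,\pm1)^\top/\sqrt2$. Just before a test, the matrix $2\Zm\otimes\wv_+\wv_+^\top$ has residual
\[
\Rm\otimes\wv_+\wv_+^\top+\Rm^-\otimes\wv_-\wv_-^\top,\qquad\Rm^-(e)=\varsigma_e\big(r_1(e)-r_2(e)\big).
\]
By \eqref{eqn:certificate} it is a minimiser provided that $\|\Rm^-\|_2\le\lambda$.

For fixed unit vectors $\mathbf x$ and $\mathbf y$, Hoeffding's inequality gives
\[
\mathbb P\big(\mathbf x^\top\Rm^-\mathbf y>10\sqrt N\big)\le e^{-12.5N}.
\]
Each of the two unit spheres has a $1/4$-net of at most $9^{2N}$ points, and $\|\Rm^-\|_2$ is at most twice the maximum over these nets \cite{vershynin2018}. Hence $\|\Rm^-\|_2\le20\sqrt N\le\lambda$ except with probability at most $e^{-3N}$. There are at most $N^2$ tests, so some choice of signs works for all of them.

With these signs, the first lifted entry of every test is predicted as $1/4$. In all other rounds we use any minimiser. The lifted stream has at most $4N$ rows and columns, length at most $4Nk^2$, and excess at least
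\[
Nk^2/32-Nk^2/200\ge Nk^2/40 .
\]

Finally, run $\lfloor n/(8N)\rfloor\ge n/(16N)$ copies in succession, on disjoint rows and columns. By \eqref{eqn:certificate}, a direct sum of minimisers is a minimiser. The total size is at most $n/2$, the length is at most $nk^2/2\le T/4$, and the excess is at least $nk^2/640>T/3000$. Lemma~\ref{lem:ties} completes the proof. \qed

\end{document}
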